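# Augmented Block Coordinate Descent with Exact Greedy Column Generation Needs Exponentially Small Dual Steps in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Yen, Malioutov and Kumar solve the convex relaxation of exemplar clustering by an augmented Lagrangian method that makes one round of greedy column generation per multiplier update. Their guarantee requires the dual step $\eta$ to be small relative to the penalty $\rho$. We show that, with exact pricing and one new column per round, the step must be exponentially small in the worst case. We construct a squared Euclidean instance with $O(n)$ samples and $O(n)$ given candidates on which the method oscillates forever, from its standard initialization, for every $\eta\in[2^{-n}\rho,\rho]$. Every iterate stays a constant distance from the optimal set. The exponent is tight up to a logarithmic factor, since $\eta\le\rho N^{-N-2}/36$ suffices on all instances with $N$ samples. The randomized version of the method, by contrast, converges almost surely on every instance for all $\eta<\rho/3$.

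## 1 Introduction

The linear programming relaxation of exemplar clustering, or facility location, has one column of variables per candidate exemplar, and its solutions often use few of these columns. The AL-BCD method of Yen, Malioutov and Kumar [12] exploits this sparsity. Its greedy version adds promising columns, minimizes the augmented Lagrangian over the active ones, and immediately updates the multipliers. Its randomized version makes one pass of random column updates instead. The convergence theorems of [12] restrict the dual step through a Hoffman constant [6], and they leave open whether this restriction is needed.

Similar restrictions appear in the analysis of multi-block ADMM by Hong and Luo [7], and in that of Frank–Wolfe splitting by Gidel et al. [5]. Lower bounds are known for *cyclic* updates. Three-block ADMM can diverge [1], and Xu and Wang [11] give, for each small relative step, a quadratic program on which it fails. For random updates, a step $\rho/M$ after each single update of one of $M$ blocks gives ergodic convergence [4], while a step $\rho$ after each pass diverges in experiments [10].

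For greedy, fully corrective updates, the lower bounds we know concern running time on a fixed objective. De Loera et al. [2] showed that Wolfe's method can take exponential time. Disser and Mosis [3] extended this to the greedy insertion rule by making the method follow simplex pivots. In these examples the method still terminates at the optimum.

In this paper we show that a moving multiplier can turn slowness into permanent failure. We use a Klee–Minty cube [8] as a delay between the multiplier and the residual, and modify it so that a single pivot resets it. The multiplier then overshoots in both directions forever. One instance defeats every step in an exponentially wide range, and the result holds for all ways of breaking ties. That fully corrective steps can imitate pivots is the idea of [3], and encoding arithmetic in a combinatorial relaxation follows Průša and Werner [9]. The resetting oscillator, its analysis and the argument that reaches it from zero are new to our knowledge. Two short upper bounds, proved with standard tools, show that the lower bound is nearly tight and does not extend to random selection.

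## 2 Problem Setup

Given dissimilarities $D\in\mathbb R^{N\times M}$ between $N$ samples and $M$ candidates, and a cost $\lambda>0$, the problem is

$$\min_{W\ge0}\ F(W)=\operatorname{tr}(D^TW)+\lambda\sum_j\|W_{:,j}\|_\infty\quad\text{s.t.}\quad r(W):=\mathbf 1-W\mathbf 1=0. \tag{1}$$

Its optimal value is $F^*$. We say that $W^t$ *converges* if $r(W^t)\to0$ and $F(W^t)\to F^*$. With $\mu=-\alpha$ in the notation of [12], the augmented Lagrangian and the column scores are

$$\mathcal L(W,\mu)=F(W)+\mu^Tr(W)+\tfrac\rho2\|r(W)\|^2,\qquad s_j(p)=\sum_i[p_i-D_{ij}]_+ .$$

A matrix $W\ge0$ supported on a column set $J$ minimizes $\mathcal L(\cdot,\mu)$ among such matrices if and only if, for the *price* $\beta=\mu+\rho\,r(W)$,

$$W_{:,j}\in\arg\min_{x\ge0}\ (D_{:,j}-\beta)^Tx+\lambda\|x\|_\infty\qquad(j\in J). \tag{2}$$

Condition (2) forces $s_j(\beta)\le\lambda$ for $j\in J$. All minimizers have the same price, by strict convexity in $r$.

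## 3 Optimization Algorithms

Both algorithms of [12] start from $W^0=0$ and $\mu^1=0$. Iteration $t$ computes $W^t$ and sets $\mu^{t+1}=\mu^t+\eta\,r(W^t)$.

**Algorithm 1 (Randomized AL-BCD).** Starting from $W^{t-1}$, repeat $M$ times: draw a column uniformly and independently, and minimize $\mathcal L(\cdot,\mu^t)$ over it.

**Algorithm 2 (Greedy AL-BCD).**

1. Put $p^t=\mu^t+\rho\,r(W^{t-1})$.
2. Let $J_t$ consist of the nonzero columns of $W^{t-1}$ and, if there is a zero column, one that maximizes $s_j(p^t)$ among the zero columns.
3. Let $W^t$ minimize $\mathcal L(\cdot,\mu^t)$ over nonnegative matrices supported on $J_t$.

The implementation in [12] approximates the scores using $R$ sampled sign patterns. Step 2 is the exact rule, obtained by using all $M$ patterns. This is the case in which Theorem 6 of [12] allows the largest step.

## 4 Convergence Analysis

**Theorem 1 (Non-Convergence of Greedy AL-BCD).** *For every $\rho>0$ and all sufficiently large $n$, there is an instance of (1) with $N,M=O(n)$, in which $D$ holds squared Euclidean distances from samples to explicitly given candidates, and there are two candidates $j,j'$ with the following properties.*

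*(a) Every optimal solution has $\|W_{:,j}\|_\infty>1/25$ and $\|W_{:,j'}\|_\infty>1/25$.*

*(b) For every $\eta\in[2^{-n}\rho,\rho]$ and every choice of ties and minimizers, each iterate of Algorithm 2 has $W^t_{:,j}=0$ or $W^t_{:,j'}=0$. Moreover, $\liminf_t\|r(W^t)\|\ge2^{-O(n)}>0$.*

**Theorem 2 (A Universal Step for Greedy AL-BCD).** *Algorithm 2 converges on every instance with $N$ samples if $0<\eta\le\rho N^{-N-2}/36$.*

Let $\eta^*(N)$ be the supremum of all $\kappa$ such that Algorithm 2 converges on every instance with at most $N$ samples whenever $0<\eta\le\kappa\rho$. The two theorems determine its exponent up to a factor $\log N$.

**Corollary 1.** $2^{-O(N\log N)}\le\eta^*(N)\le2^{-\Omega(N)}$.

In particular, no analysis can replace the condition number in the step size of [12, Theorem 6] by a polynomial in $N$ and $M$. The condition number can be removed from the step size of Algorithm 1.

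**Theorem 3 (A Constant Step for Randomized AL-BCD).** *Algorithm 1 converges almost surely on every instance if $0<\eta<\rho/3$.*

Theorem 1 concerns exact convergence, and the persistent residual in our instance is exponentially small. The theorem makes no claim about sampled pricing with small $R$. Its instance has $D$ and $\lambda$ very large relative to $\rho$, which is needed only to reach the oscillation from zero. Appendix B shows that data of size $O(N\rho)$ suffice from a warm start, and it also treats batches of columns.

Dividing $D,\lambda,\mu,\eta$ by $\rho$, we assume $\rho=1$ from now on. Proofs are in the appendix.

## 5 Construction of the Hard Instance

We build a polytope $P$ with an affine function $h$, and encode "$h=0$ on $P$" so that the equation $h=0$ is enforced very weakly. Each iteration then acts as a simplex pivot for the objective $h$ or $-h$, according to the sign of one price.

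### 5.1 A Klee–Minty Cube with a Reset

Set

$$m=2n,\quad E=32^{m+1},\quad \delta=4E,\quad H=2^{n+9}E,\quad U=2^{m+1}H,\quad \Gamma=8^{m+2}U .$$

Let $b_k=32^k$ for $k\le m$, and $b_{m+1}=2H$. The polytope $P$ has pairs of nonnegative variables of two kinds: *levels* $(l_k,u_k)$ for $k=1,\dots,m+1$, and *guards* $(x_i,\bar x_i)$ for $i=1,\dots,32$. With the abbreviations $z_0=0$ and $z_k=8z_{k-1}+l_k$, its equations and the function $h$ are

$$l_k+u_k+16z_{k-1}=b_k,\qquad x_i+\bar x_i=1,\qquad h=z_{m+1}-H+\sum_i(x_i-\tfrac12). \tag{3}$$

On $P$ we have $0\le z_k\le b_k$, so $l_k+u_k\ge b_k/2$. Hence the vertices are obtained by choosing one *basic* variable from each pair, and basic variables are at least $1$. Also

$$|h|\le H+16,\qquad |h+H|<E-1\ \text{ if } l_{m+1}=0,\qquad |h-H|<E-1\ \text{ if } u_{m+1}=0. \tag{4}$$

Let $v_-$ be the vertex where all $u_k$ and $\bar x_i$ are basic. Exchanging $l_{m+1}\leftrightarrow u_{m+1}$ and $x_i\leftrightarrow\bar x_{33-i}$ preserves $P$ and negates $h$. Let $v_+$ be the image of $v_-$.

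Divide the guard variables by $\Gamma$ and $u_m$ by $8^m$, leave the others unchanged, and call the resulting variables $\zeta_j$. The *gain* $g_j(v)$ is the coefficient of $\zeta_j$ when $h$ is written in the nonbasic variables of $v$. It is zero for basic variables. For nonbasic ones it is $\pm\omega_j$, where $\omega_j=\Gamma$ for guards, $\omega_j=8^{m+1}$ for $u_m$, and $\omega_j=8^{m+1-k}$ for every other variable on level $k$.

**Lemma 1 (Delay and Reset).** *Start at a vertex where all $u_k$ are basic, and always pivot on a largest positive gain. After at most 32 guard pivots, exactly $2^m+1$ level pivots lead to $v_+$, where no gain is positive. Only the next-to-last pivot is on level $m+1$.*

### 5.2 Encoding by a 0/1 Matrix

Let $L$ be even, $\varepsilon=2^{-L}$ and $\tau=1/(24H)$. We write $O^*(x)$ for a quantity of norm at most $(2^nN)^{O(1)}x$, with constants independent of $n$, $L$, $\eta$ and $t$.

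**Lemma 2 (Encoding).** *There is a 0/1 matrix $A$ with $N,M=O(n+L)$, having one column for each $\zeta_j$ and some auxiliary columns, whose first $N-1$ rows $A'$ satisfy the following.*

*(a) The map $\zeta_j=y_j/\tau$ identifies the solutions of $A'y=\mathbf 1$ with the solutions of the equations of $P$, and the nonnegative ones with $P$. On $P$, auxiliary entries are at least $1/6$.*

*(b) If $A'y=\mathbf 1$, then $(Ay-\mathbf 1)_N=\varepsilon\tau h$.*

*(c) For each vertex $v$, let $S_v$ be the set of auxiliary and basic columns. Then $A'_{S_v}$ is square and has an inverse that is $O^*(1)$.*

Take $L$ to be a sufficiently large constant multiple of $n$. Then $N,M=O(n)$, and each $O^*(\varepsilon)$ term below is smaller than $\tau/\Gamma$. Write $S_\pm=S_{v_\pm}$, and let $y^v$ be the encoding of $v$.

Let $A_j$ denote column $j$. Define $w$ by $w_N=1$ and $A_j^Tw=0$ for $j\in S_-$, and put $\chi=\varepsilon\tau/\|w\|^2$. Then $w=O^*(1)$, $\chi\le\varepsilon$ and $\varepsilon/\chi=O^*(1)$. By Lemma 2(b),

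$$A_j^Tw=\varepsilon g_j(v_-),\qquad w^T\mathbf 1=\varepsilon\tau(H+16), \tag{5}$$

where we set $g_j=0$ and $\omega_j=1$ on auxiliary columns.

Both columns of guard $i$ get a *threshold* $\theta_j$, equal to $-\delta$ if $i\le16$ and to $+\delta$ otherwise. All other columns have $\theta_j=0$. Define costs $c^\circ_j=\varepsilon\chi\Gamma\theta_j$ on the columns $x_i$, and $c^\circ_j=0$ elsewhere. For $\xi\in\mathbb R^N$ put

$$\sigma_j(\xi)=(A_j^T\xi-c_j^\circ)/(\varepsilon\chi).$$

We use two facts about these normalized scores:

$$\sigma(\xi)=0\text{ on }S_v\ \Longrightarrow\ \sigma_j(\xi)=g_j(v)\,(\xi_N/\chi-\theta_j)\ \text{ for all }j, \tag{6}$$

$$\xi-\xi_Nw=O^*(\varepsilon\chi\|\sigma(\xi)\|_\infty). \tag{7}$$

For (6), note that on $A'y=\mathbf 1$ the function $\sum_j\sigma_j(\xi)y_j/\tau$ equals $(\xi_N/\chi)h-\sum_i\theta_{x_i}x_i$ up to a constant, and compare nonbasic coefficients. For (7), the left side has last entry zero, and its inner product with $A_j$ is $\varepsilon\chi\sigma_j(\xi)$ for $j\in S_-$. Now apply Lemma 2(c).

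### 5.3 The Oscillation

The *reduced iteration* with costs $c$ is Algorithm 2 for the program $\min\{c^Ty:Ay=\mathbf 1,\ y\ge0\}$, with residual $\mathbf 1-Ay$ and scores $A_j^Tp-c_j$. Its optimality conditions are $A_j^T\beta\le c_j$ on $J_t$, with equality on the support of $y^t$. Adding $A^T\mu^*$ to the costs and $\mu^*$ to the multiplier, for any $\mu^*$, leaves the iterates $y^t$ unchanged.

Fix $\eta\in[2^{-n},1]$, take $c=c^\circ$, and call the multiplier $\nu^t$. With $\beta^t=\nu^t+\mathbf 1-Ay^t$, we have

$$\nu^{t+1}=(1-\eta)\nu^t+\eta\beta^t,\qquad p^{t+1}=(1+\eta)\beta^t-\eta\nu^t. \tag{8}$$

We track three scalars:

$$a_t=\nu^t_N/\chi,\qquad \pi_t=\beta^t_N/\chi,\qquad h_t=a_t-\pi_t=(Ay^t-\mathbf 1)_N/\chi .$$

They satisfy $a_{t+1}=a_t-\eta h_t$.

**Lemma 3 (One Iteration).** *Suppose $J_t$ contains some $S_v$, $|a_t|\le U$, and*

$$|\sigma_j(\nu^t)|\le\omega_j(|a_t|+3H)\quad\text{for all }j. \tag{9}$$

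*Then:*

*(a) The support of $y^t$ contains some $S_v$. For each such $v$, $\sigma_j(\beta^t)=g_j(v)(\pi_t-\theta_j)$ for all $j$.*

*(b) $|h_t|\le H+E$. If the support omits $l_{m+1}$, then $|h_t+H|\le E$. If it omits $u_{m+1}$, then $|h_t-H|\le E$.*

*(c) Inequality (9) holds at $t+1$.*

Call $\sigma_j(\nu^t)-g_j(v)(a_t-\theta_j)$ the *deviation* of column $j$ from $v$. Iteration $t$ is *primed at $v_\pm$* if $y^t$ has support $S_\pm$, $2H\le\pm a_t\le U$, and all deviations from $v_\pm$ have absolute value at most $1$. A primed iteration satisfies the hypotheses of Lemma 3.

**Lemma 4 (Half Cycle).** *An iteration primed at $v_-$ is followed by one primed at $v_+$, and conversely. Throughout, Lemma 3 applies and the support contains exactly one of $l_{m+1},u_{m+1}$.*

**Lemma 5 (Start-Up).** *There are $\mu^*\in\mathbb R^N$ and $C>0$ such that $c=A^T\mu^*+c^\circ\ge0$ and the following holds for all $\eta\in[2^{-n},1]$ and $\Lambda\ge1$. The reduced iteration with costs $c$, started from $y^0=0$ and $\mu^1=-\Lambda\mathbf 1$, keeps its support inside $S_-$ until it is primed at $v_-$, with $\nu=\mu-\mu^*$. Put $\varphi_t=1-\Lambda+\eta(t-1)$. If $\varphi_t\le0$, then $y^t=0$ and $\beta^t=\varphi_t\mathbf 1$. At all later iterations, $\|\beta^t\|_\infty\le C$ and $\|p^t\|_\infty\le C$.*

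## A Proofs of the Lemmas

### A.1 Proof of Lemma 1

Guards have the largest weights, so the remaining $x_i$ enter first. Let $e_k=1$ if $l_k$ is basic and $e_k=0$ otherwise, and let $f_k=e_k+\dots+e_{m+1}\bmod2$. We have

$$z_k=8z_{k-1}+l_k=b_k-8z_{k-1}-u_k,$$

so the nonbasic variable on level $k$ has positive gain exactly when $f_k=0$. A pivot on level $k$ flips $f_1,\dots,f_k$.

While $f_{m+1}=0$, the variable $u_m$ is nonbasic only when $f_m=1$, and its gain is then negative. So the rule picks the least $k$ with $f_k=0$, which adds one to the binary number $\sum_kf_k2^{k-1}$. Pivot number $2^m$ is on level $m+1$ and gives $f=(0,\dots,0,1)$. Now $u_m$ is nonbasic and has the largest gain. Pivoting on it gives $f=(1,\dots,1)$, which is $v_+$. ∎

### A.2 Proof of Lemma 2

Say that an auxiliary variable *stores* $x$ if its value is $\frac13+\tau x$. Begin with four variables and the four equations saying that any three sum to $1$. All four store $0$; call two of them $o,o'$. Let distinct variables $X,X'$ store $x,x'$, and let $Z,Z',Z''$ be new.

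| Rows | Effect |
|---|---|
| $y_j+o+o'+Z=1$ | $Z$ stores $-\zeta_j$ |
| $o+Z=1$ | $Z$ stores $8H$ |
| $X+X'+Z=1$ | $Z$ stores $-x-x'$ |
| $X+Z+Z'=Z+Z''=Z'+Z''=1$ | $Z$ stores $-x/2$ |
| $X+o+o'=1$ | imposes $x=0$ |

Taking $X'=o$ negates, and two negations copy. So we can add, double and halve. The constants in (3) are powers of two and come from one chain of halvings. The rescalings by $\Gamma$ and $8^m$ take $O(n)$ doublings. Thus $O(n)$ rows compute $h$ and impose the equations of $P$. Halve $h$ another $L$ times, and let the last row impose that the result is zero. This gives (b).

The auxiliary variables are uniquely determined by the $y_j$. On $P$, every stored value other than $8H$ lies in $[-4H,4H]$, so all auxiliary entries are at least $1/6$. This gives (a).

There are as many defining rows as auxiliary variables, and one further row per pair. Hence $A'_{S_v}$ is square, and it is nonsingular because the equations of $P$ determine the basic variables. It is block triangular. The first block has order $O(n)$ and at most four ones per row, so its inverse is bounded by $2^{O(n)}$ by Hadamard's inequality. The second block is the final chain, where each stage halves the error inherited from the previous one, so its inverse has bounded $\infty$-norm. This gives (c). ∎

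### A.3 Proof of Lemma 3

Drop the index $t$. By (7) and (9), $\nu=O^*(\varepsilon)$.

Choose $v^\circ$ with $S_{v^\circ}\subseteq J$ such that, in each guard pair contained in $J$, $x_i$ is basic exactly when its threshold is negative. Define $\beta^\circ$ by $\beta^\circ_N=0$ and $\sigma(\beta^\circ)=0$ on $S_{v^\circ}$. By (6), $\sigma(\beta^\circ)\le0$ on $J$. So $y^\circ=y^{v^\circ}$ is a restricted minimizer for the multiplier $\nu^\circ=\beta^\circ+Ay^\circ-\mathbf 1$, which is $O^*(\varepsilon)$ by (7) and Lemma 2(b). The two sets of optimality conditions give

$$(\beta-\beta^\circ)^TA(y-y^\circ)\ge0,\qquad(\beta-\beta^\circ)+A(y-y^\circ)=\nu-\nu^\circ .$$

Hence $\|A(y-y^\circ)\|\le\|\nu-\nu^\circ\|$, and both $Ay-\mathbf 1$ and $\beta$ are $O^*(\varepsilon)$.

Thus $A'y=\mathbf 1+\xi$ with $\xi=O^*(\varepsilon)$. The basic entries of every $y^v$ are at least $\tau/\Gamma$, so by Lemma 2(c) every basis $S_v$ stays strictly feasible for this right-hand side. An optimal basis for any linear objective on $P$ therefore stays optimal. It follows that $y$ is a convex combination of the perturbed vertices. The same combination $\bar y$ of the $y^v$ has the same support as $y$, and $y-\bar y=O^*(\varepsilon)$. Part (a) now follows from (6).

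Since $\pi=O^*(1)$, part (a) gives $\sigma(\beta)=O^*(1)$. We compute $w^T(Ay-\mathbf 1)=w^T(\nu-\beta)$ in two ways. By (5) and Lemma 2(b), it is $\varepsilon\tau h(\bar y)+O^*(\varepsilon^2)$. By (7), it is $\varepsilon\tau h_t+O^*(\varepsilon^2)$. So $|h_t-h(\bar y)|\le1$, and (4) gives (b).

Finally, (8), (a) and (b) give

$$|\sigma_j(\nu^{t+1})|/\omega_j\le(1-\eta)(|a_t|+3H)+\eta(|a_t|+H+E+\delta).$$

This is at most $|a_{t+1}|+3H$, because $|a_t|\le|a_{t+1}|+\eta(H+E)$ and $2E+\delta\le H$. ∎

### A.4 Proof of Lemma 4

Put $\Delta=\eta H$, so that $E\le\Delta/512$ and $\delta\le\Delta/128$. Lemma 3 keeps applying as long as $|a_t|\le U$, which the bounds below verify. While the support omits $l_{m+1}$, $a_t$ rises by between $0.99\Delta$ and $1.01\Delta$ per iteration. While it omits $u_{m+1}$, $a_t$ falls at such a rate.

We record three consequences of Lemma 3(a). First, (8) gives the scores

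$$\sigma_j(p^{t+1})=(1+\eta)g_j(v)(\pi_t-\theta_j)-\eta\sigma_j(\nu^t). \tag{10}$$

Second, while the gain of column $j$ is unchanged, its deviation is multiplied by $1-\eta$ at each iteration.

Third, suppose $y^{t-1}$ uses one column on each level. In any pair contained in $J_t$, one column has positive gain when nonbasic; call it *upper* and its partner *lower*. For such a pair, with threshold $\theta$,

$$\text{upper in the support of }y^t\Rightarrow\pi_t\ge\theta,\qquad\text{lower in the support of }y^t\Rightarrow\pi_t\le\theta. \tag{11}$$

Indeed, take a basis inside the support that contains the column in question. Its partner lies in $J_t$, so it has $\sigma_j(\beta^t)\le0$.

Start from an iteration primed at $v_-$.

**Step 1: the guards protect the cube while the price changes sign.** Let $t_1$ be the first subsequent iteration with $a_{t_1}\ge-H+10\Delta$. We show by induction that no new level column enters the support up to $t_1$. Since $a_t$ then keeps rising, this also shows that $t_1$ exists.

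Assume the claim through iteration $t<t_1$. By (11), a column $x_i$ can enter at iteration $s$ only if $\pi_s\ge-\delta$, and hence $a_s\ge-H-0.01\Delta$. At most 11 iterations $s\le t$ satisfy this, and each adds at most one column. So some column $j=x_i$ with $i\le16$ has never entered. Its gain has always been $\Gamma$, and its deviation is at most $1$ in absolute value.

Suppose a level column enters at $t+1$. It is an upper column, so $\pi_{t+1}\ge0$ and $a_{t+1}\ge-H-E$. Since $h_t\le-H+E$, (10) gives

$$\sigma_j(p^{t+1})\ge\Gamma(a_{t+1}-h_t+\delta)-1\ge2E\Gamma-1>\Gamma .$$

By (9) and (10), every level column has score at most $8^{m+1}(3U+7H)<\Gamma$. So no level column was selected, a contradiction.

At $t_1$ we have $\pi_{t_1}\ge9\Delta>\delta$. By (11), the support is a basis $S_v$, and all $u_k$ are basic in it.

**Step 2: the iteration follows Lemma 1.** Suppose the support of $y^t$ is $S_v$ and $\pi_t\ge9\Delta$. By (9),

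$$\eta|\sigma_j(\nu^t)|\le\omega_j(\eta\pi_t+4.01\Delta).$$

So for each nonbasic $j$, (10) gives

$$\sigma_j(p^{t+1})/g_j(v)\in[\pi_t-4.1\Delta,\ 3\pi_t+4.1\Delta]\subseteq[\pi_t/2,\ 7\pi_t/2].$$

Distinct weights differ by a factor of at least $8$. Hence, if $v\ne v_+$, a column of largest positive gain is selected. If also $\pi_{t+1}\ge9\Delta$, then (11) shows that it replaces its partner.

It remains to check $\pi\ge9\Delta$ along the path. Before $l_{m+1}$ is selected, $a_t$ keeps rising and $\pi_t\ge a_t+H-E\ge9\Delta$. This lasts between $2^m$ and $2^m+32$ iterations. Since $H\le2^n\Delta$, at the last two pivots we have, for large $n$,

$$2^{n-1}H\le2^{m-1}\Delta\le a_t\le2^{m+1}\Delta\le U .$$

Thus $\pi_t\ge a_t-H-E\ge9\Delta$ there as well, and the support becomes $S_+$.

**Step 3: the deviations decay.** During the next $2^{m-2}$ iterations,

$$a_t\ge2^{m-1}\Delta-1.01\cdot2^{m-2}\Delta\ge2H,$$

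so $\pi_t>\delta$. Every column outside $S_+$ is a lower column, so by (11) the support stays $S_+$. The deviations from $v_+$ start at most $\Gamma(2U+4H)=2^{O(n)}$ in absolute value, and shrink by the factor $(1-\eta)^{2^{m-2}}\le\exp(-2^{n-2})$. The last of these iterations is therefore primed at $v_+$.

The converse follows by the symmetry of $P$, changing the signs of $a,\pi,h,g,\theta$. ∎

### A.5 Proof of Lemma 5

**Ordering the columns.** By (5), the projection of $\mathbf 1$ onto the span of the columns in $S_-$ is $\mathbf 1-\chi(H+16)w$. Its coefficient vector is $y^{v_-}+O^*(\varepsilon)$, which is positive on $S_-$.

Suppose the projection of $\mathbf 1$ onto the span of some independent columns lies in the relative interior of their cone. The largest ball around it inside the cone touches some facet at a point on no other facet. That point is the projection of $\mathbf 1$ onto the span of the facet.

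Repeating this, we can number $S_-$ as $1,\dots,N-1$ so that, for every $k$, the least-squares coefficients $y^{(k)}$ of $\mathbf 1$ on the first $k$ columns are positive. Put $y^{(0)}=0$ and $r^{(k)}=\mathbf 1-Ay^{(k)}$. Then:

- $\|r^{(k)}\|\le\sqrt N$, and $r^{(k)}$ is orthogonal to $A_1,\dots,A_k$;
- $A_k^Tr^{(k-1)}>0$, because $y^{(k)}_k>0$;
- $r^{(N-1)}=\chi(H+16)w$, so $A_j^Tr^{(N-1)}>0$ for $j\notin S_-$ by (5).

**Choosing the costs.** We choose $0=T_1<\dots<T_N$ with gaps at least $4$. Let $Y(T)=0$ for $T\le0$, and $Y(T)=y^{(k)}$ on $(T_k,T_{k+1}]$. Define

$$B(T)=\int_0^T(\mathbf 1-AY),\qquad\mu^*=B(T_N),\qquad c=A^T\mu^*+c^\circ .$$

For $k<N$, the function $A_k^TB$ is constant after $T_k$, so $c_k=A_k^TB(T_k)$. By the positive slopes above, we can take $T_2,\dots,T_N$ successively so large that

$$A_j^TB(T)-c_j<-3N\quad\text{for all }T\le T_{k-1}, \tag{12}$$

where $j=k$ if $k<N$, and $j$ is any column outside $S_-$ if $k=N$.

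For $T\in[T_{N-1},T_N-2]$ and $j\notin S_-$, (6) gives

$$\sigma_j(B(T)-\mu^*)=g_j(v_-)\big((T-T_N)(H+16)-\theta_j\big)<0.$$

So for all $T\le T_N-2$ we have $A^TB(T)\le c$, with equality exactly on the columns $k<N$ with $T_k\le T$. Taking $T=0$ gives $c\ge0$.

**The trajectory.** We claim that, as long as $\varphi_t\le T_N-2$,

$$\beta^t=B(\varphi_t),\qquad y^1=0,\qquad y^{t+1}=(1-\eta)y^t+\int_{\varphi_t}^{\varphi_{t+1}}Y .$$

Substitution shows that these vectors satisfy $\beta^t=\mu^t+\mathbf 1-Ay^t$. The support of $y^t$ is $\{k:T_k<\varphi_t\}$, so they satisfy the optimality conditions over all columns. The tight columns are independent, so the minimizer is unique.

It remains to check that column $k$ is selected when $\varphi_t\le T_k<\varphi_{t+1}$. We have $p^{t+1}=B(\varphi_t)+\eta(\mathbf 1-Ay^t)$. Since $y^t$ is a convex combination of the $y^{(i)}$, the second term changes any score by at most $N$. Also $A_k^TB$ is $N$-Lipschitz. So column $k$ has score at least $-2N$, while by (12) every other zero column has score below $-2N$. This proves the claim.

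Take $t$ with $\varphi_t\in[T_N-3,T_N-2]$. After $T_{N-1}$, the difference $y^t-y^{(N-1)}$ contracts by $1-\eta$ per iteration. Hence

$$\big\|\mu^t-\mu^*-(\varphi_t-T_N-1)\chi(H+16)w\big\|\le2\sqrt N\,e^{-(T_N-T_{N-1}-4)} .$$

By (6), multiples of $w$ have zero deviation from $v_-$. So if $T_N$ is large enough, iteration $t$ is primed at $v_-$, for every $\eta$ and $\Lambda$.

Until then, the prices with $\varphi_t>0$ lie within $\sqrt N$ of $B([-1,T_N])$. Afterwards, Lemma 4, the proof of Lemma 3 and (8) keep them within $O^*(\varepsilon)$ of $\mu^*$. This gives $C$. ∎

## B Proof of Theorem 1

Take $c$ and $C$ from Lemma 5. The program $\min\{c^Ty:Ay=\mathbf 1,y\ge0\}$ has feasible set $P\cap\{h=0\}$, which is nonempty and compact. Enlarge $C$ so that it also bounds the entries of an optimal dual solution $\beta^*$.

Let $|A_j|$ be the number of ones in column $j$. Choose $\lambda>0$ with $(c_j-\lambda)/|A_j|<-C$ for all $j$, and set

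$$\tilde D_{ij}=\begin{cases}(c_j-\lambda)/|A_j|,&A_{ij}=1,\\ C+1,&A_{ij}=0,\end{cases}\qquad D_{ij}=\tilde D_{ij}+\Lambda,\qquad\Lambda=1+\tfrac14\max_j\|\tilde D_{:,j}\|^2 .$$

Place sample $i$ at the $i$-th unit vector of $\mathbb R^{N+1}$, and candidate $j$ at

$$\Big(-\tfrac12\tilde D_{:,j},\ \sqrt{\Lambda-1-\tfrac14\|\tilde D_{:,j}\|^2}\Big).$$

Their squared distance is $D_{ij}$. Algorithm 2 on $D$ from $\mu^1=0$ has the same primal iterates as on $\tilde D$ from $\mu^1=-\Lambda\mathbf 1$, so we work with $\tilde D$.

If $\|\beta\|_\infty\le C$, then $\beta_i-\tilde D_{ij}$ is positive when $A_{ij}=1$ and negative otherwise. Consequently

$$s_j(\beta)=\lambda+A_j^T\beta-c_j,$$

and (2) holds exactly when $W_{:,j}=y_jA_j$ with $y_j\ge0$, $A_j^T\beta\le c_j$ and $y_j(A_j^T\beta-c_j)=0$.

While $\varphi_t\le0$, we have $s_j(\varphi_t\mathbf 1)\le s_j(0)=\lambda-c_j\le\lambda$. So $W^t=0$ is a minimizer, and it is the only one because all minimizers have the same residual. Later, by Lemma 5 and induction, the two iterations have the same scores up to the constant $\lambda$, and the same restricted minimizers under $W=A\operatorname{diag}(y)$. Here we use again that all minimizers have the same price. Thus every run of Algorithm 2 is a run of the reduced iteration.

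Let $j,j'$ be the columns $l_{m+1},u_{m+1}$. By Lemmas 4 and 5, no iterate uses both. From the first primed iteration on, Lemma 3(b) gives

$$|r(W^t)_N|=\chi|h_t|\ge\chi(H-E)\ge2^{-O(n)} .$$

This proves (b).

The same correspondence shows that $\beta^*$ is an optimal multiplier for (1) with matrix $\tilde D$. So every optimal $W$ equals $A\operatorname{diag}(y)$ with $Ay=\mathbf 1$, and encodes a point of $P$ with $h=0$. At such a point $l_{m+1}$ and $u_{m+1}$ are at least $H-E$. Hence $y_j,y_{j'}\ge\tau(H-E)>1/25$, which proves (a). ∎

**Warm starts.** Take $c=c^\circ$, $\nu=-3H\chi w$, and let $y$ be the minimizer restricted to $S_-$. This state is primed by Lemma 3 and (6), and all subsequent prices are $O^*(\varepsilon)$. The construction above then works with $C=1/(2N)$, $\lambda=1$ and $\Lambda=N+1$. So from a suitable initial state, (b) holds with $\lambda=\rho$ and $0\le D_{ij}\le(N+3)\rho$.

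**Batches.** Suppose Step 2 adds the $Q$ best zero columns. Take $Q$ disjoint copies of $\tilde D$, put $C+1$ between different copies, and recompute $\Lambda$. Break ties first by column index and then by copy, and use the minimum-norm minimizer. The copies then evolve identically, each receiving one column per iteration. So this variant fails as well, on an instance of size $O(Qn)$.

## C Proof of Theorem 2

We use the potential of Hong and Luo [7], with a Hoffman-type estimate that does not depend on the costs. Let $d(\mu)=\min_{W\ge0}\mathcal L(W,\mu)$, whose maximum is $F^*$. Write $r^t=r(W^t)$ and $\beta^t=\mu^t+r^t$. Let $\hat W$ minimize $\mathcal L(\cdot,\mu^t)$ over all columns, with residual $\hat r^t$ and price $\hat\beta^t$. Put

$$\kappa_t=\mathcal L(W^{t-1},\mu^t)-\mathcal L(W^t,\mu^t).$$

Strong convexity in $r$ gives $\|p^t-\beta^t\|^2\le2\kappa_t$. Filling the selected column $j$ with a multiple of the indicator of $\{i:p^t_i>D_{ij}\}$ shows that $s_j(p^t)-\lambda\le\sqrt{2N\kappa_t}$. By the greedy choice and (2), every column satisfies

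$$s_j(\beta^t)\le\lambda+V_t,\qquad V_t=2\sqrt{2N\kappa_t}.$$

Write each column of $W^t$ and $\hat W$ as a positive combination of the indicators $q\in\{0,1\}^N$ of its upper level sets. By (2), each such *layer* of column $j$ satisfies $q^T\beta=\lambda+q^TD_{:,j}$ at the corresponding price $\beta$.

Let $x=\beta^t-\hat\beta^t=\hat W\mathbf 1-W^t\mathbf 1$. Layers of $\hat W$ satisfy $q^Tx\le V_t$, and layers of $W^t$ satisfy $-q^Tx\le0$. By Carathéodory's theorem, $x$ is a nonnegative combination of linearly independent vectors among these $q$ and $-q$. By Cramer's rule and Hadamard's inequality, the coefficients sum to at most $N^{(N+1)/2}\|x\|$. Taking the inner product with $x$ gives $\|x\|\le N^{(N+1)/2}V_t$. Therefore

$$\|r^{t-1}-\hat r^t\|^2=\|p^t-\hat\beta^t\|^2\le18N^{N+2}\kappa_t .$$

Let $\Xi_t=\mathcal L(W^t,\mu^t)-2d(\mu^t)+F^*$, so that $\Xi_t\ge F^*-d(\mu^t)\ge0$. Since $d(\mu^{t-1})\le d(\mu^t)-\eta\langle\hat r^t,r^{t-1}\rangle$,

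$$\Xi_t-\Xi_{t-1}\le-\kappa_t+\eta\|r^{t-1}-\hat r^t\|^2-\eta\|\hat r^t\|^2\le-\kappa_t/2-\eta\|\hat r^t\|^2 .$$

Hence $\kappa_t$, $V_t$, $\hat r^t$ and $r^t$ tend to zero.

The prices are bounded. Indeed, $\hat\beta^t_i\le\lambda+D_{i1}$, and

$$\mathbf 1^T\hat\beta^t=d(\mu^t)+\tfrac12\|\hat r^t\|^2\ge F^*-\Xi_1 .$$

Summing over the layers of $W^t$ gives $F(W^t)=(\mathbf 1-r^t)^T\beta^t$. Summing over the layers of an optimal solution gives $F^*\ge\mathbf 1^T\beta^t-MV_t$. So $\limsup F(W^t)\le F^*$. The iterates are bounded and their limit points are feasible, so $F(W^t)\to F^*$. ∎

## D Proof of Theorem 3

Fix an optimal pair $(W^*,\mu^*)$ for (1), and define

$$G(W)=F(W)-F^*+\langle\mu^*,r(W)\rangle\ge0,\qquad\Psi(W)=\tfrac12\|W-W^*\|_F^2,\qquad\Phi_t(W)=\mathcal L(W,\mu^t)-F^* .$$

The function $\Phi_t$ is 1-strongly convex in each column. As is usual for randomized coordinate descent (compare [4]), compare the update $W^{+j}$ of column $j$ with the replacement of that column by $W^*_{:,j}$. Summing over $j$ gives

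$$\sum_j\big[(\Phi_t+\Psi)(W^{+j})-(\Phi_t+\Psi)(W)\big]\le-\Phi_t(W)-\tfrac12\|r(W)\|^2\le-\Phi_t(W).$$

Since $\Phi_t$ never increases during the pass, summing over its $M$ updates yields, conditionally on the past,

$$\mathbb E\big[2\Phi_t(W^t)+\Psi(W^t)\big]\le\Phi_t(W^{t-1})+\Psi(W^{t-1}).$$

Let

$$\Theta_t=\Phi_t(W^{t-1})+\Psi(W^{t-1})+\|\mu^t-\mu^*\|^2/(2\eta).$$

This is nonnegative, because $\Phi_t=G+\langle\mu^t-\mu^*,r\rangle+\frac12\|r\|^2$ and $\eta\le1$. Expanding the multiplier update gives

$$\Theta_{t+1}=2\Phi_t(W^t)+\Psi(W^t)+\frac{\|\mu^t-\mu^*\|^2}{2\eta}-G(W^t)-\frac{1-3\eta}{2}\|r(W^t)\|^2 .$$

Therefore

$$\sum_t\mathbb E\Big[G(W^t)+\frac{1-3\eta}2\|r(W^t)\|^2\Big]\le\Theta_1 .$$

Almost surely $G(W^t)\to0$ and $r(W^t)\to0$, and hence $F(W^t)\to F^*$. ∎
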